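# A short convergence proof for a three-term derivative-free projection method

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given for the global convergence theorem of Liu and Du on their three-term derivative-free projection method. For a continuous monotone mapping on $\mathbb R^n$ that has a zero, the method either stops at a zero or converges to one. The proof needs no Lipschitz condition, no estimates of the direction coefficients and no analysis of rejected steps. Their linear convergence theorem follows in a few lines, because its Lipschitz condition and squared-residual error bound together force finite termination.

**Keywords** Nonlinear monotone equations, conjugate gradient method, derivative-free projection method, global convergence, R-linear convergence rate

## 1 Introduction

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

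in which $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^{\mathrm T}(x-y)\geqslant 0,\quad \forall x,y\in\mathbb R^n. \tag{1.2}$$

The solution set is denoted by $\Omega$, the norm is Euclidean, and $F_k$ stands for $F(x_k)$.

Such systems include the optimality conditions of smooth unconstrained convex problems. Solodov and Svaiter [10] solved them by projecting each iterate onto a hyperplane that separates it from $\Omega$. Cheng [2] and Li and Li [7] used this projection with conjugate gradient directions, so that no Jacobian is required.

Liu and Du [8] did the same with the three-term direction of Andrei [1]. Their main result [8, Theorem 3.1] is that $\liminf\|F_k\|=0$ when $F$ is Lipschitz continuous, a solution being tacitly assumed to exist. Besides the descent and projection inequalities, their proof uses two Lipschitz estimates. One bounds the step from below by examining the last rejected trial point [8, Lemma 3.1]. The other bounds the direction coefficient by coefficient [8, Lemma 3.3].

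More general frameworks were studied by Gonçalves and Menezes [4] and by Jin et al. [6]. The shortest argument known to us for such methods is the cluster-point argument found in [6, Theorem 4.1], which shows that the steps would tend to zero and passes to the limit in the rejected line search test. It takes a bound $\|d_k\|\leqslant C\|F_k\|$ on the directions as a hypothesis, so applying it to [8] leaves the direction estimate still to be proved. Recently, Hamiss et al. [5] used this argument without a Lipschitz assumption for a Perry-type direction, but kept that assumption for their three-term direction of Hager–Zhang type.

The proof below removes both estimates. If the residuals stay away from zero, then so does the denominator in the direction formula, and the directions are bounded by inspection. One fixed trial step then passes the line search test infinitely often, which the projection inequality forbids. This gives convergence of the whole sequence for every continuous monotone $F$ with $\Omega\neq\varnothing$.

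The tools are classical. The projection inequality comes from [10], and the matrix form of the direction adapts the one in [1]. Bounding directions under the hypothesis to be refuted is a familiar device in conjugate gradient theory, as in Gilbert and Nocedal [3]. Uniform progress near a non-solution is the principle behind the algorithm models of Polak [9]. The contribution here is to see that, for this method, they make the Lipschitz analysis unnecessary. The method itself is unchanged, and numerical tests can be found in [8].

## 2 Derivative-free projection method

Given an iterate $x_k$ and a trial point $z_k$ with $F(z_k)\neq0$, the projection step of [10] is

$$x_{k+1}=x_k-h_kg_k,\qquad g_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad h_k=g_k^{\mathrm T}(x_k-z_k). \tag{2.1}$$

We express the line search of [8] through the continuous function

$$\varphi(x,d,\alpha)=-F(x+\alpha d)^{\mathrm T}d-\sigma\alpha\|F(x+\alpha d)\|\,\|d\|^2 .$$

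**Algorithm 2.1** (Liu and Du [8])

Step 0: Choose $x_0\in\mathbb R^n$, $\sigma,\beta\in(0,1)$ and $t\geqslant0$. Stop if $F_0=0$.

Step 1: Take $d_0=-F_0$ and $k=0$.

Step 2: Take as $\alpha_k$ the largest of $1,\beta,\beta^2,\ldots$ for which

$$\varphi(x_k,d_k,\alpha_k)\geqslant0. \tag{2.2}$$

Step 3: Put $z_k=x_k+\alpha_kd_k$. Stop if $F(z_k)=0$, and otherwise define $x_{k+1}$ by (2.1).

Step 4: Stop if $F_{k+1}=0$, and otherwise put

$$d_{k+1}=-F_{k+1}+\beta_{k+1}d_k+\theta_{k+1}(d_k+y_k), \tag{2.3}$$

where

$$y_k=F_{k+1}-F_k,\qquad c_k=\|d_k\|^2+\max\{0,d_k^{\mathrm T}y_k\},$$

$$\beta_{k+1}=\frac1{c_k}\Big(y_k-t\frac{\|y_k\|^2}{c_k}d_k\Big)^{\mathrm T}F_{k+1},\qquad \theta_{k+1}=-\frac{d_k^{\mathrm T}F_{k+1}}{c_k}.$$

Step 5: Increase $k$ by one and return to Step 2.

**Note 2.1** The number $c_k$ is the denominator $d_k^{\mathrm T}\omega_k$ of [8], as evaluated in [8, (2.6)]. The printed definitions of $t_k$ and $y_k$ in [8] each contain a sign misprint, and we follow the versions used in its proofs, in [8, (2.6) and (3.8)]. The printed condition $\beta>0$ must likewise be read as $\beta\in(0,1)$: for $F(x)=2x$, no step $\alpha\geqslant1$ passes the first line search.

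To read off the properties of the direction, put $u_k=d_k/\sqrt{c_k}$ and $v_k=y_k/\sqrt{c_k}$ when $d_k\neq0$. The last two terms of (2.3) are $(u_kv_k^{\mathrm T}-t\|v_k\|^2u_ku_k^{\mathrm T})F_{k+1}$ and $-(u_k+v_k)u_k^{\mathrm T}F_{k+1}$. Hence

$$d_{k+1}=-\Big[I+(1+t\|v_k\|^2)u_ku_k^{\mathrm T}+(v_ku_k^{\mathrm T}-u_kv_k^{\mathrm T})\Big]F_{k+1}. \tag{2.4}$$

**Theorem 2.1** *For continuous $F$, Algorithm* 2.1 *is well defined, and its directions satisfy*

$$F_k^{\mathrm T}d_k\leqslant-\|F_k\|^2,\qquad \|d_k\|\geqslant\|F_k\|>0. \tag{2.5}$$

*Proof* The case $k=0$ is clear. If (2.5) holds for $k$, then $c_k>0$. The matrix in (2.4) is the identity plus a positive semidefinite matrix plus a skew-symmetric matrix. This gives the first inequality for $k+1$, and the Cauchy–Schwarz inequality gives the second. Each line search ends because $\varphi$ is continuous and $\varphi(x,d,0)=-F(x)^{\mathrm T}d$, so that

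$$F(x)^{\mathrm T}d<0\quad\Longrightarrow\quad\varphi(x,d,\beta^m)>0\ \text{ for some integer }m\geqslant0. \tag{2.6}$$

□

## 3 Global convergence

Only the following assumption is needed.

(A) The mapping $F$ is continuous and monotone, and $\Omega\neq\varnothing$.

The existence of a solution is also used in [8, Lemmas 3.2 and 3.3]. It cannot be omitted, as a nonzero constant mapping shows. We first prove the projection inequality.

**Lemma 3.1** *Under* (A)*, for every $\tilde x\in\Omega$, each projection step of Algorithm* 2.1 *satisfies*

$$\|x_{k+1}-\tilde x\|^2\leqslant\|x_k-\tilde x\|^2-\sigma^2\alpha_k^4\|F_k\|^4. \tag{3.1}$$

*Proof* By (2.2) and (2.5), $h_k=-\alpha_kg_k^{\mathrm T}d_k\geqslant\sigma\alpha_k^2\|F_k\|^2$. Monotonicity gives $g_k^{\mathrm T}(z_k-\tilde x)\geqslant0$, that is, $g_k^{\mathrm T}(x_k-\tilde x)\geqslant h_k$. Therefore

$$\|x_{k+1}-\tilde x\|^2=\|x_k-\tilde x\|^2-2h_kg_k^{\mathrm T}(x_k-\tilde x)+h_k^2\leqslant\|x_k-\tilde x\|^2-h_k^2 .$$

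□

**Theorem 3.1** *Under* (A)*, Algorithm* 2.1 *either stops at a solution of* (1.1)*, or generates a sequence $\{x_k\}$ that converges to a solution. In the latter case $\|F_k\|\to0$.*

*Proof* Assume that the algorithm does not stop. By (3.1), $\{x_k\}$ is bounded. By continuity, so are $\{F_k\}$ and $\{y_k\}$.

Suppose that $\|F_k\|\geqslant\varepsilon>0$ for all $k$. Then $\sqrt{c_k}\geqslant\|d_k\|\geqslant\varepsilon$, so $\|u_k\|\leqslant1$ and $\|v_k\|\leqslant\|y_k\|/\varepsilon$. Everything on the right of (2.4) is now bounded. Thus $\{(x_k,d_k)\}$ has a cluster point $(\bar x,\bar d)$, and $F(\bar x)^{\mathrm T}\bar d\leqslant-\varepsilon^2$ by (2.5).

By (2.6), we can fix $m$ with $\varphi(\bar x,\bar d,\beta^m)>0$. By continuity, $\varphi(x_k,d_k,\beta^m)>0$ for infinitely many $k$, and Step 2 gives $\alpha_k\geqslant\beta^m$ for these $k$. By (3.1), the nonnegative, nonincreasing sequence $\{\|x_k-\tilde x\|^2\}$ then drops by at least $\sigma^2\beta^{4m}\varepsilon^4$ infinitely often, which is impossible.

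Since no $F_k$ vanishes, it follows that $\liminf\|F_k\|=0$. The bounded sequence $\{x_k\}$ therefore has a cluster point $x^*\in\Omega$. By (3.1), $\|x_k-x^*\|$ is nonincreasing, so $x_k\to x^*$ and $F_k\to0$. □

**Note 3.1** Theorem 3.1 contains [8, Theorem 3.1]. It drops the Lipschitz assumption and replaces the lower limit by convergence of the iterates. The proof never compares $\|y_k\|$ with $\|x_{k+1}-x_k\|$, needs no bound on $F$ at rejected trial points, and has no separate case for $\alpha_k=1$.

## 4 R-linear convergence rate

The rate theorem [8, Theorem 4.1] has two further assumptions.

(H) There is $L>0$ with $\|F(x)-F(y)\|\leqslant L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(G) For each $\tilde x\in\Omega$ there are $\rho\in(0,1)$ and $\nu>0$ with

$$\rho\operatorname{dist}(x_k,\Omega)\leqslant\|F_k\|^2\quad\text{whenever }\|x_k-\tilde x\|\leqslant\nu. \tag{4.1}$$

In [8] the error bound is imposed on the whole ball about $\tilde x$, but we need it only at the iterates. If the algorithm stops, we continue $\{x_k\}$ by repeating the solution found.

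**Theorem 4.1** *Under* (A)*,* (H) *and* (G)*, Algorithm* 2.1 *stops after finitely many iterations, and there is $q\in(0,1)$ with*

$$\operatorname{dist}(x_{k+1},\Omega)\leqslant q\operatorname{dist}(x_k,\Omega),\quad\forall k\geqslant0. \tag{4.2}$$

*In particular, the distances converge Q-linearly to* 0 *and the iterates converge R-linearly.*

*Proof* The set $\Omega$ is closed. Put $\delta_k=\operatorname{dist}(x_k,\Omega)$. Applying (H) to $x_k$ and a nearest solution gives $\|F_k\|\leqslant L\delta_k$.

If the algorithm never stopped, Theorem 3.1 would give $x_k\to x^*\in\Omega$ and $0<\delta_k\to0$. But (G) at $x^*$ gives $\rho\delta_k\leqslant L^2\delta_k^2$ for large $k$, so $\delta_k\geqslant\rho/L^2$, a contradiction.

Thus $\{x_k\}$ is eventually constant, and only finitely many $\delta_k$ are positive. For each of these, $\delta_{k+1}<\delta_k$: either $\delta_{k+1}=0$, or (3.1) applies with $\tilde x$ a solution nearest to $x_k$. Any $q\in(0,1)$ exceeding these finitely many ratios $\delta_{k+1}/\delta_k$ satisfies (4.2). □

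**Note 4.1** The square in (4.1) is both stated in [8] and used in its proof, and it makes the assumption very restrictive. If (H) holds and $\rho\operatorname{dist}(x,\Omega)\leqslant\|F(x)\|^2$ on a whole ball about each solution, the same calculation shows that $\Omega$ is open as well as closed, so $F\equiv0$. The usual error bound, with $\|F_k\|$ in place of $\|F_k\|^2$, is a different assumption, and no rate under it is claimed here or in [8].
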